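# Reaching the Pareto Frontier of PAC Learning with a Consistency Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass hypothesis class that is not PAC learnable may still support weaker guarantees, such as a short list of candidate labels or a trade-off between several kinds of error. Bressan et al. (2025a) characterized these guarantees. Their learners orient one-inclusion hypergraphs, which can be exponentially large, and returning a hypothesis that fits the data is no substitute. We ask whether partial learning is computationally harder than deciding if such a hypothesis exists.

We show that it is not. Consider any class with $k$ labels and any $r$ bounded costs on a finite set of predictions. Suppose that some learner, tailored to the class and computationally unbounded, meets a guarantee on all realizable distributions using $n$ examples. Then one fixed algorithm meets that guarantee up to $\epsilon$ using $\widetilde{\mathcal O}(n/\epsilon^5)$ examples, with logarithmic dependence on $k$ and $r$. It runs in polynomial time and sees the class only through an oracle that says whether a sample is consistent. An overhead of order $1/\epsilon$ is unavoidable in this model. We derive oracle-efficient label eliminators and list learners, as well as a noise-tolerant version that uses the value of the empirical risk minimum. Finally, for fixed labels and costs, we characterize the guarantees attainable in polynomial time without an oracle.

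**Keywords:** Partial learnability, multi-objective learning, oracle efficiency, list learning, refutation

## 1. Introduction

The fundamental theorem of PAC learning has a combinatorial half and an algorithmic half. The first says which classes are learnable. The second says how to learn them: return any hypothesis consistent with the sample. With finitely many labels this one rule is optimal for every class, up to logarithmic factors (Daniely et al., 2015).

Bressan et al. (2025a) extended the combinatorial half to *partial* learnability. Given a vector of costs $\boldsymbol w$ and a vector of thresholds $\boldsymbol z$, a class is $(\boldsymbol w,\boldsymbol z)$-learnable if all expected costs can be brought to within any $\epsilon$ of their thresholds simultaneously. They proved that finitely many parameters, the $J$-cube dimensions, decide this property, and hence determine the Pareto frontier of the class.

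The algorithmic half does not extend in the same way. Take three labels, and the class of all functions that use only the first two. A consistent hypothesis may err on every unseen point, whereas a coin errs half of the time. Moreover, the third label can always be ruled out, but no single hypothesis expresses this fact. Bressan et al. (2025a, Section 2) note that they know no analogue of empirical risk minimization (ERM) even for the basic task of ruling out one label. Their algorithm works with all labelings of the sample that the class allows, and for a non-learnable class there can be exponentially many.

This paper supplies an algorithmic half. Our learner is given an oracle that answers one question: is this labeled sample consistent with the class? In polynomial time it then competes with every other learner, on every multi-objective cost. The comparison holds at finite sample sizes. For fixed accuracy, whatever can be guaranteed with $n$ examples is guaranteed by our learner with $n$ times logarithmically many. Thus it also reaches the trade-offs that a learnable class offers when there is too little data to learn it fully.

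The learner maintains a *die*, that is, a distribution over labels, at every instance, and rolls these dice to produce synthetic examples. If the dice are too unpredictable for the desired guarantee, then the synthetic sample must be far from consistent, because otherwise the competing learner could predict independent rolls. We turn this inconsistency into a test that separates synthetic examples from real ones, and we use the test to improve the dice. The test comes from a procedure that *repairs* a sample: it deletes examples until the rest is consistent, and it rarely deletes a real one.

The closest earlier work is by Daskalakis and Golowich (2024), who use the same oracle for ordinary PAC learning. For the zero-one loss and Natarajan dimension $d_N$, their sample size scales as $d_N^3\log^4k$, up to further logarithms. Their results concern learnable classes and do not cover elimination, lists, or general guarantees $(\boldsymbol w,\boldsymbol z)$.

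**Organization.** Section 1.1 states the results. Section 2 introduces the repair procedure, and Section 3 builds the learner from it. Section 4 treats elimination and list learning. Sections 5 and 6 discuss open problems and related work. The remaining proofs are in the appendices.

### 1.1. Main results

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty, where $\mathcal Y=[k]$ and $k\ge2$. Let $\widehat{\mathcal Y}$ be a finite set of predictions. A *multi-objective cost* is any function $\boldsymbol w:\widehat{\mathcal Y}\times\mathcal Y\to[0,1]^r$, extended to distributions by taking expectations. This includes the setting of Bressan et al. (2025a), where $\widehat{\mathcal Y}=\mathcal Y$. A predictor is a map $h:\mathcal X\to\Delta_{\widehat{\mathcal Y}}$, and its loss is

$$L^{\boldsymbol w}_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\boldsymbol w(h(x),y).$$

A distribution is *realizable* if some member of $\mathcal H$ labels it correctly almost surely. Vector inequalities are coordinate-wise. We assume measurability throughout.

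**Definition 1 (Finite-sample attainability)** *A vector $\boldsymbol z\in[0,1]^r$ is* $n$-attainable *for $(\mathcal H,\boldsymbol w)$ if some learner, given $n$ i.i.d. examples from any realizable $\mathcal D$, returns with probability at least $1/2$ a predictor $h$ with $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z$.*

This learner may be randomized, may depend on $\mathcal H$, and has no computational limits.

**Definition 2 (Oracles)** *For a finite sequence $S$ of labeled examples, let $\operatorname{dist}(S)$ be the least number of mistakes made on $S$ by a member of $\mathcal H$. We call $S$* consistent *if $\operatorname{dist}(S)=0$. A* consistency oracle *reports whether $S$ is consistent. An* ERM value oracle *reports $\operatorname{dist}(S)$.*

An algorithm is *oracle-efficient* if it accesses $\mathcal H$ only through the oracle, and both training and evaluating its predictor take time polynomial in $n,k,|\widehat{\mathcal Y}|,r,1/\epsilon,\log(1/\delta)$. Oracle calls and arithmetic on reals have unit cost, and the predictor may itself call the oracle. Throughout, $n\geq1$ and $\epsilon,\delta\in(0,1/2)$. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in all parameters.

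**Theorem 3 (A universal learner)** *There is an oracle-efficient algorithm that uses a consistency oracle, takes $\boldsymbol w,\boldsymbol z,n,\epsilon,\delta$ as input, and draws*

$$\mathcal O\left(\frac n{\epsilon^5}\,\log\frac1\epsilon\,\log\frac n\epsilon\,\log\frac{kr}\delta\right)$$

*examples, with the following property. For every class $\mathcal H$ for which $\boldsymbol z$ is $n$-attainable, and every realizable $\mathcal D$, its output satisfies $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+\epsilon\mathbf 1$ with probability at least $1-\delta$.*

In particular, every $(\boldsymbol w,\boldsymbol z)$-learnable class is learned by this algorithm, given a bound $n$ on its optimal sample complexity at accuracy $\epsilon/2$ and confidence $1/2$. Note that the benchmark is the best learner for the class at hand, so no dimension appears in the statement. For a single cost the algorithm does not need to know the threshold.

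The stronger oracle allows arbitrary noise and saves a logarithm. Let $\mathrm{opt}=\inf_{c\in\mathcal H}\mathbb P_{(x,y)\sim\mathcal D}[c(x)\ne y]$.

**Theorem 4 (Arbitrary distributions)** *There is an oracle-efficient algorithm that uses an ERM value oracle, takes the same input, and draws*

$$\mathcal O\left(\frac n{\epsilon^4}\,\log\frac1\epsilon\,\log\frac{kr}\delta\right)$$

*examples, with the following property. If $\boldsymbol z$ is $n$-attainable, then for every distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, its output satisfies $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+(\mathrm{opt}+\epsilon)\mathbf 1$ with probability at least $1-\delta$.*

Some power of $1/\epsilon$ must multiply $n$ in both theorems.

**Proposition 5** *Let $n\ge16$ and $\delta=\epsilon\le1/288$. Consider an algorithm that has the guarantee of Theorem 3 for two labels and the zero-one loss. Suppose that it accesses the class only through the two oracles, with total query size bounded independently of the domain and the class. Then it needs at least $\lfloor n/(4608\epsilon)\rfloor$ examples.*

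For a single cost $w$, the high power of $1/\epsilon$ needs to be paid only at one fixed accuracy. As in Bressan et al. (2025b), define the value of $J\subseteq\mathcal Y$ by

$$\mathrm V_J(w)=\min_{p\in\Delta_{\widehat{\mathcal Y}}}\max_{y\in J}w(p,y),\qquad \mathrm V_\emptyset(w)=0 .$$

**Theorem 6 (Fast rates)** *Let $w$ be a single cost, let $z\geq0$, and let $\gamma\in(0,1/2)$. Suppose that $z+\gamma$ is $n$-attainable and that no value $\mathrm V_J(w)$ lies in $(z,z+2\gamma]$. Then an algorithm with a consistency oracle, given $\widetilde{\mathcal O}(n/(\gamma^7\epsilon))$ examples from a realizable $\mathcal D$, returns a map $x\mapsto J_x\subseteq\mathcal Y$ such that:*

1. *$\mathrm V_{J_x}(w)\le z$ for every $x$;*
2. *with probability at least $1-\delta$, we have $\mathbb P_{(x,y)\sim\mathcal D}[y\notin J_x]\le\epsilon$.*

*The algorithm is oracle-efficient, with time polynomial in $1/\gamma$ as well.*

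Playing a minimax distribution for $J_x$ then gives loss at most $z+\epsilon$. Section 4 applies this to elimination and lists.

An efficient consistency test is sufficient for these results, but one can ask what is necessary. Let $\mathcal J(\boldsymbol w,\boldsymbol z)$ be the family of sets $J\subseteq\mathcal Y$ that support some die $q$ for which no $p\in\Delta_{\widehat{\mathcal Y}}$ has $\boldsymbol w(p,q)\le\boldsymbol z$. The $J$-cube dimension $d_J(\mathcal H)$ is the largest size of a set on which $\mathcal H$ realizes all $J$-valued labelings. In their setting, Bressan et al. (2025a, Theorem 4) show that $\mathcal H$ is $(\boldsymbol w,\boldsymbol z)$-learnable exactly when $d_J(\mathcal H)<\infty$ for all $J\in\mathcal J(\boldsymbol w,\boldsymbol z)$. The computational counterpart uses a $J$-valued version of a notion of Vadhan (2017).

**Definition 7 ($J$-refutability)** *A sequence of classes $\mathcal H_N$ on the domains $\{0,1\}^N$ is* $J$-refutable *if there are a polynomial $d=d(N)$ and a randomized polynomial-time test on $d$ examples such that:*

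1. *every consistent sample is accepted with probability at least $2/3$;*
2. *for all instances $x_1,\dots,x_d$, independent uniform labels from $J$ are accepted with probability at most $1/3$.*

**Theorem 8 (Characterization of efficient learnability)** *Fix $\mathcal Y,\widehat{\mathcal Y},\boldsymbol w,\boldsymbol z$. The sequence $(\mathcal H_N)$ is $(\boldsymbol w,\boldsymbol z)$-learnable with training and prediction time $\mathrm{poly}(N,1/\epsilon,1/\delta)$ if and only if it is $J$-refutable for every $J\in\mathcal J(\boldsymbol w,\boldsymbol z)$.*

## 2. Repairing a Sample

We are given a *trusted* sample $S$, drawn from a realizable distribution, and an arbitrary *untrusted* sample $U$. We want to delete examples from $U$ until it is consistent, while sparing any real example that happens to be in it. The oracle does not say which example is at fault, and a minimal inconsistent set may be large. We therefore assign blame by random subsampling. Repeated examples are always treated as distinct items.

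> **Algorithm: Repair$(S,U)$**
>
> **Input:** samples $S$ and $U=(u_1,\dots,u_d)$.
>
> Set $I=[d]$, and repeat $2d^2$ times:
>
> 1. Draw $i\in[d]$, $\theta\in[0,1]$ and $\rho\in[1/4,3/4]$ uniformly and independently.
> 2. Form a sample $C$ by independently including each example of $S$ with probability $\rho$, and each $u_l$ with $l\in I\setminus\{i\}$ with probability $\theta$.
> 3. If $i\in I$, the sample $C$ is consistent, and $C$ together with $u_i$ is not, then delete $i$ from $I$.

**Theorem 9 (Repair guarantees)**

1. *If $S$ is consistent, then the expected number of indices deleted by Repair$(S,U)$ is at least $\operatorname{dist}(U)-2$.*
2. *For all examples $s_1,\dots,s_{M+1}$ and $u_1,\dots,u_{d-1}$, writing $S_{-j}=(s_l)_{l\ne j}$,*

$$\sum_{j=1}^{M+1}\mathbb P\Big[\text{Repair}\big(S_{-j},(u_1,\dots,u_{d-1},s_j)\big)\text{ deletes index }d\Big]\le144\,d\ln(ed).$$

The bound in the second part does not depend on $M$. Hence a real example placed in $U$ is deleted with probability $\mathcal O(d\log d/M)$. This leave-one-out bound plays the role that a degree bound plays in the one-inclusion algorithm.

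The proof is in Appendix A, and we outline it here. Call an example *pivotal* if its presence decides whether the random subsample is consistent. By Russo's formula, the pivotal probabilities of the untrusted examples sum to $1$ as long as these examples are inconsistent. This gives the first part. The pivotal probabilities of the trusted examples sum to at most $2$, however many there are. So if we subjected them to the same test, only $\mathcal O(d)$ of them would fail it in expectation.

The difficulty is that moving $s_j$ from $S$ to $U$ changes its sampling rate. This changes which other examples are deleted, and the run could drift to a state in which $s_j$ is often pivotal. We show that this happens for few $j$. Roughly speaking, a deletion reveals $\mathcal O(\log d)$ bits about the subsample that caused it, and there are at most $d$ deletions. Hence only $\mathcal O(d\log d)$ examples noticeably affect the law of the run. This use of subsampling for average leave-one-out stability is in the spirit of Feldman and Steinke (2018) and Blanc (2023).

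## 3. From Repairs to Learners

For weights $\boldsymbol\alpha\in\Delta_{[r]}$ and a die $q\in\Delta_{\mathcal Y}$, let

$$B_{\boldsymbol\alpha}(q)=\min_{a\in\widehat{\mathcal Y}}\boldsymbol\alpha\cdot\boldsymbol w(a,q)$$

be the least weighted cost of predicting a roll of $q$. We first show that dice for which this cost exceeds $\boldsymbol\alpha\cdot\boldsymbol z$ produce samples far from $\mathcal H$. This is the only place where the competing learner is used.

**Lemma 10** *Let $\boldsymbol z$ be $n$-attainable, let $\eta\in(0,1/4]$, and let $d\ge2(n+2)\eta^{-2}\ln(1/\eta)$. Fix any $\boldsymbol\alpha$, instances $x_1,\dots,x_d$, and dice $q_1,\dots,q_d$. If $U=((x_i,y_i))_{i\le d}$ has independent labels $y_i\sim q_i$, then*

$$\frac1d\,\mathbb E\operatorname{dist}(U)\ \ge\ \frac1d\sum_{i=1}^dB_{\boldsymbol\alpha}(q_i)-\boldsymbol\alpha\cdot\boldsymbol z-2\eta .$$

**Proof** Write $w=\boldsymbol\alpha\cdot\boldsymbol w$, $z=\boldsymbol\alpha\cdot\boldsymbol z$ and $b=\sum_iB_{\boldsymbol\alpha}(q_i)\le d$. Call $U$ *bad* if $zd+\operatorname{dist}(U)\le b-\eta d$.

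Independently of $U$, draw $n$ indices uniformly from $[d]$ with replacement. Run the learner of Definition 1 on the corresponding examples, and let $h$ be its output. Where the learner is undefined, use a default predictor. Let $E$ be the event that $\sum_{i\le d}w(h(x_i),y_i)\le b-\eta d$.

Suppose that $U$ is bad. It has a consistent subsample $U'$ of size $d-\operatorname{dist}(U)\ge\eta d$. With probability at least $\eta^n$, all drawn indices fall in $U'$. Given this, the learner sees an i.i.d. sample from the uniform distribution on $U'$, which is realizable. So with conditional probability at least $1/2$ its total cost is at most $z|U'|+\operatorname{dist}(U)$, and then $E$ holds. Therefore

$$\mathbb P(E)\ge\tfrac12\,\eta^n\,\mathbb P(U\text{ is bad}).$$

Next, condition on the drawn indices, their labels, and the learner's coins. This fixes $h$. The costs at the remaining indices are independent, and their sum has mean at least $b-n\ge b-\eta d/2$. Hoeffding's inequality gives $\mathbb P(E)\le e^{-\eta^2d/2}\le\eta^{n+2}$.

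It follows that $U$ is bad with probability at most $2\eta^2\le\eta$. The quantity $b-zd-\operatorname{dist}(U)$ is always at most $d$, and it is less than $\eta d$ unless $U$ is bad. Its expectation is thus at most $2\eta d$. ■

For a map $q:\mathcal X\to\Delta_{\mathcal Y}$, let $\mathcal D_q$ be the *synthetic* distribution: draw $x$ from the marginal of $\mathcal D$, and then draw $y\sim q(x)$. For a function $g$ on examples, write $g(\mathcal D)$ for its mean under $\mathcal D$.

**Definition 11 (Critic)** *Fix $\mathcal D,\boldsymbol w,\boldsymbol z$. A* critic *with range $\lambda\ge1$ and slack $\beta$ is a randomized procedure that, given any $q:\mathcal X\to\Delta_{\mathcal Y}$ and fresh examples from $\mathcal D$, returns $g:\mathcal X\times\mathcal Y\to[0,\lambda]$ such that*

$$\mathbb E\big[g(\mathcal D_q)-g(\mathcal D)\big]\ \ge\ \mathbb E_xB_{\boldsymbol\alpha}(q(x))-\boldsymbol\alpha\cdot\boldsymbol z-\beta\qquad\text{for all }\boldsymbol\alpha\in\Delta_{[r]}.$$

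**Theorem 12 (Critics to learners)** *Let $\eta\in(0,1)$ and $T=\lceil2\lambda^2\eta^{-2}\ln(2kr/\delta)\rceil$. From $T$ calls to a critic with range $\lambda$ and slack $\beta$, and $T$ further examples, one obtains a predictor $h$ that satisfies $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+(\beta+4\eta)\mathbf 1$ with probability at least $1-\delta$.*

**Proof** We run exponential weights over the labels at each instance, and once more over the objectives. A label gains weight when it is costly for the current predictor, and loses weight when the critic objects to it.

*Training.* Let $\kappa=\eta/\lambda^2$. For $t=1,\dots,T$, do the following.

1. Define dice and objective weights by
$$q_t(y\mid x)\propto\exp\Big(\kappa\sum_{t'<t}f_{t'}(x,y)\Big),\qquad\alpha_t(i)\propto\exp\Big(\kappa\sum_{t'<t}c_{t'}(i)\Big).$$
2. Let $h_t(x)$ be the first $a\in\widehat{\mathcal Y}$ that minimizes $\boldsymbol\alpha_t\cdot\boldsymbol w(a,q_t(x))$.
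3. Call the critic on $q_t$ to get $g_t$. Set $f_t(x,y)=\boldsymbol\alpha_t\cdot\boldsymbol w(h_t(x),y)-g_t(x,y)$.
4. Draw a fresh example $(x_t,y_t)$, and set $\boldsymbol c_t=\boldsymbol w(h_t(x_t),y_t)-\boldsymbol z$.

*Prediction.* The output $h(x)$ is the law of $h_t(x)$ for a uniform $t\in[T]$. At a given $x$, all of $q_t(x)$ and $h_t(x)$ can be computed in order from the stored $\boldsymbol\alpha_t$ and the $kT$ numbers $g_t(x,y)$.

*Regret over labels.* With $K$ experts and gains in $[-\lambda,\lambda]$, exponential weights has regret at most $(\ln K)/\kappa+\kappa\lambda^2T/2$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $K\in\{k,r\}$ this is at most $\eta T$. Hence, for every $(x,y)$,

$$\sum_t\Big(f_t(x,y)-\mathbb E_{y'\sim q_t(x)}f_t(x,y')\Big)\le\eta T .$$

Integrate over $(x,y)\sim\mathcal D$, and put $G_t=g_t(\mathcal D_{q_t})-g_t(\mathcal D)$. By the choice of $h_t$,

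$$\sum_t\Big(\boldsymbol\alpha_t\cdot L^{\boldsymbol w}_{\mathcal D}(h_t)-\mathbb E_xB_{\boldsymbol\alpha_t}(q_t(x))+G_t\Big)\le\eta T .$$

The earlier rounds determine $q_t$, $\boldsymbol\alpha_t$ and $h_t$, and $|G_t|\le\lambda$. By Definition 11 and the Azuma–Hoeffding inequality, except with probability $e^{-\eta^2T/(2\lambda^2)}\le\delta/(2r)$,

$$\sum_tG_t\ge\sum_t\Big(\mathbb E_xB_{\boldsymbol\alpha_t}(q_t(x))-\boldsymbol\alpha_t\cdot\boldsymbol z\Big)-(\beta+\eta)T .$$

Combining the last two inequalities gives

$$\sum_t\boldsymbol\alpha_t\cdot\big(L^{\boldsymbol w}_{\mathcal D}(h_t)-\boldsymbol z\big)\le(\beta+2\eta)T. \tag{1}$$

*Regret over objectives.* For every $i\in[r]$ we have $\sum_t(c_t(i)-\boldsymbol\alpha_t\cdot\boldsymbol c_t)\le\eta T$. Given the earlier rounds, $\boldsymbol c_t$ has mean $L^{\boldsymbol w}_{\mathcal D}(h_t)-\boldsymbol z$, and the $t$-th summand lies in an interval of length $2$. So, except with probability $\delta/(2r)$,

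$$\sum_t\big(L^{w_i}_{\mathcal D}(h_t)-z_i\big)\le\sum_t\boldsymbol\alpha_t\cdot\big(L^{\boldsymbol w}_{\mathcal D}(h_t)-\boldsymbol z\big)+2\eta T. \tag{2}$$

By a union bound, (1) and all $r$ instances of (2) hold with probability at least $1-\delta$. Dividing by $T$ finishes the proof. ■

It remains to construct the critics. In the next two proofs, $\eta=\epsilon/8$ and $d=\lceil2(n+2)\eta^{-2}\ln(1/\eta)\rceil$.

**Proof of Theorem 3.** Let $M=\lceil144\,d\ln(ed)/\eta\rceil$. Given $q$, the critic draws $S\sim\mathcal D^M$, independent examples $u_1,\dots,u_{d-1}\sim\mathcal D_q$, and all the coins needed for one run of Repair. It stores them and returns

$$g(u)=\mathbb I\big\{\text{Repair}\big(S,(u_1,\dots,u_{d-1},u)\big)\text{ deletes index }d\big\}.$$

If $u\sim\mathcal D_q$, then the untrusted sample is i.i.d., so each index is equally likely to be deleted. By Theorem 9(1), Lemma 10 and $2/d\le\eta$,

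$$\mathbb E\,g(\mathcal D_q)\ge\frac{\mathbb E_{U\sim\mathcal D_q^d}\operatorname{dist}(U)-2}d\ge\mathbb E_xB_{\boldsymbol\alpha}(q(x))-\boldsymbol\alpha\cdot\boldsymbol z-3\eta .$$

If $u\sim\mathcal D$, then $u$ is exchangeable with the examples of $S$. Theorem 9(2) gives

$$\mathbb E\,g(\mathcal D)\le\frac{144\,d\ln(ed)}{M+1}\le\eta .$$

This is a critic with range $1$ and slack $4\eta$. Theorem 12 yields loss at most $\boldsymbol z+8\eta\mathbf 1$ from $T(M+d)$ examples, which is the stated bound.

Evaluating $g_t$ once takes at most $4d^2$ oracle calls. Its synthetic examples are stored, so the evaluation involves no recursion. Thus the dice and predictions at one instance take at most $4d^2kT$ calls, and training needs them at $dT$ instances. The algorithm is oracle-efficient. ■

**Proof of Theorem 4.** We use a hybrid argument. Let $F$ be any statistic of $d$ examples. Draw $j\in[d]$ uniformly, then $S\sim\mathcal D^{j-1}$ and $U\sim\mathcal D_q^{d-j}$. The average over $j$ telescopes, so

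$$\mathbb E\Big[\mathbb E_{u\sim\mathcal D_q}F(S,u,U)-\mathbb E_{u\sim\mathcal D}F(S,u,U)\Big]=\frac1d\Big(\mathbb E_{\mathcal D_q^d}F-\mathbb E_{\mathcal D^d}F\Big). \tag{3}$$

The critic returns $g(u)=\operatorname{dist}(S,u,U)-\operatorname{dist}(S,U)\in\{0,1\}$. Apply (3) with $F=\operatorname{dist}$. By Lemma 10 and the bound $\mathbb E_{\mathcal D^d}\operatorname{dist}\le d\cdot\mathrm{opt}$, the slack is at most $2\eta+\mathrm{opt}$. Theorem 12 does not assume realizability, and it gives the claim with $dT$ examples. Each evaluation of $g$ takes two oracle calls. ■

## 4. Elimination and List Learning

We obtain fast rates by running Theorem 3 at a fixed accuracy and boosting it. The passage from a cost guarantee to lists of small value follows Bressan et al. (2025b). Generalization follows from sample compression (Littlestone and Warmuth, 1986).

**Proof of Theorem 6.** Draw $m$ examples, and let $R=\lceil8\gamma^{-2}\ln m\rceil$. Run exponential weights over these examples for $R$ rounds, with rate $\gamma/2$. In round $t$, the weights define a realizable distribution. Apply Theorem 3 to it with threshold $z+\gamma$, accuracy $\gamma/2$ and failure probability $\delta/(2R)$. This takes $m_0=\widetilde{\mathcal O}(n/\gamma^5)$ draws and returns a predictor $p_t$. Give each example $(x,y)$ the gain $w(p_t(x),y)$. At the end, set

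$$\bar p=\frac1R\sum_tp_t,\qquad J_x=\{y:w(\bar p(x),y)\le z+2\gamma\}.$$

For every $x$ we have $\mathrm V_{J_x}(w)\le z+2\gamma$. By the assumption on the values, $\mathrm V_{J_x}(w)\le z$.

The regret is at most $\gamma R/2$. With probability at least $1-\delta/2$ all $R$ runs succeed, and then $y\in J_x$ holds for all $m$ examples.

Now condition on the internal coins of the $R$ runs, which are independent of the sample. The map $x\mapsto J_x$ is then determined by the sequence of $Rm_0$ examples fed to those runs. Take a union bound over the possible sequences of indices. The probability that some resulting map covers the whole sample, yet misses the true label with probability more than $\epsilon$, is at most

$$m^{Rm_0}(1-\epsilon)^{m-Rm_0}.$$

This is at most $\delta/2$ for a suitable $m=\widetilde{\mathcal O}(n/(\gamma^7\epsilon))$. ■

For $|J|\ge2$, a *PAC $J$-eliminator* learns to name a label of $J$ that equals the true label with probability at most $\epsilon$. An *$\ell$-list PAC learner* learns to name at most $\ell$ labels that miss the true one with probability at most $\epsilon$.

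**Corollary 13** *The following hold for realizable distributions, given a consistency oracle.*

1. *If $d_J(\mathcal H)<\infty$, then there is a PAC $J$-eliminator that uses $\widetilde{\mathcal O}(|J|^8(d_J(\mathcal H)+1)/\epsilon)$ examples.*
2. *Let $\ell<k$. Suppose that some learner uses $n$ examples and returns, with probability at least $1/2$, lists of size $\ell$ with error at most $1/(3\ell(\ell+1))$. Then there is an $\ell$-list PAC learner that uses $\widetilde{\mathcal O}(\ell^{14}n/\epsilon)$ examples.*

*Both run in time polynomial in $k$ and their sample size.*

**Proof** For the first part, let $\widehat{\mathcal Y}=J$ and $w(a,y)=\mathbb I\{a=y\}$. A set has value $1/|J|$ if it contains $J$, and value $0$ otherwise. Take $z=0$ and $\gamma=1/(3|J|)$. By Bressan et al. (2025a, Theorem 10), elimination with error $\gamma$ and confidence $1/2$ is possible with $\mathcal O((d_J(\mathcal H)+1)/\gamma)$ examples. Theorem 6 gives lists that never contain all of $J$, and we eliminate any label of $J\setminus J_x$.

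For the second part, use the zero-one cost, under which a nonempty set $J$ has value $1-1/|J|$. Take $z=1-1/\ell$ and $\gamma=1/(3\ell(\ell+1))$, so that the next value above $z$ is $z+3\gamma$. Predicting a uniform member of the given list shows that $z+\gamma$ is $n$-attainable. Theorem 6 gives lists of value at most $z$, and hence of size at most $\ell$. ■

For fixed $J$ and $\delta$, the first bound matches the lower bound $\Omega(d_J(\mathcal H)/(|J|\epsilon))$ of Bressan et al. (2025a) up to logarithmic factors. For $\ell=1$, the second applies with $n=\mathcal O((d_N+1)\log k)$ (Daniely et al., 2015). Its dependence on $d_N$ is therefore nearly linear, where that of Daskalakis and Golowich (2024) is cubic.

## 5. Discussion and Open Problems

**Classes with a consistency algorithm.** Theorem 3 gives an ordinary polynomial-time learner whenever consistency can be decided in polynomial time. Examples include multiclass linear predictors, monotone maps from an explicitly given partial order to $[k]$, and linear functions over a finite field. The distinction between the two oracles matters here. For linear predictors, consistency is a linear program, while minimizing the number of mistakes is NP-hard.

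**The number of labels.** The sample size in Theorem 3 depends on $k$ through one logarithm, but the number of oracle calls is roughly linear in $k$. One cannot hope for time polynomial in $\log k$. If the class consists of a single unknown random function, then each consistency query can try only one label for the test point.

**Open problems.** The best exponent of $1/\epsilon$ in Theorem 3 lies between $1$ and $5$, and we have not determined it. We also do not know whether the factor $\log k$ is necessary for learners that run in time polynomial in $k$. It arises because each round of Theorem 12 uses a fresh trusted sample. Finally, Theorem 8 loses a polynomial factor in the sample size, since the analysis of Repair relies on monotonicity and a general refutation test need not be monotone.

## 6. Further Related Work

Vadhan (2017) and Kothari and Livni (2018) related binary learning to the refutation of random labels, in the realizable and agnostic settings respectively. The hybrid identity (3) is the device behind such reductions. Completing a sample with random labels and comparing ERM values is also known as random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). In binary classification, fair coins can serve as the random labels. For general costs, the appropriate dice depend on the instance and have to be learned.

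Our way of learning them follows the boosting approach to indistinguishability (Trevisan et al., 2009; Dwork et al., 2021). Testing the model against the loss of its own best response comes from Gopalan et al. (2023). Recent oracle-efficient algorithms for omniprediction and multi-group learning (Okoroafor et al., 2025; Okoroafor, 2026) compete with the members of a class of bounded complexity. Here the class may have infinite dimension, and the competitor is an arbitrary learning algorithm.

List learnability was characterized by Charikar and Pabbaraju (2023), and Pabbaraju (2026) determined the optimal dependence of its sample complexity on the dimension. These results rest on one-inclusion hypergraphs. Dughmi and Pour (2026) study a more demanding benchmark that depends on the marginal distribution, and for it they rule out oracle-efficient learners with subquadratic overhead. Our benchmark is distribution-free.

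## References

G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A fine-grained characterization of PAC learnability. In *COLT*, 2025a.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *COLT*, 2025b.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NeurIPS*, 2011.

M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *COLT*, 2024.

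S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *COLT*, 2018.

P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

P. K. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

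C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NeurIPS*, 2012.

L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

## Appendix A. Analysis of the Repair Procedure

Let $\phi$ be an increasing Boolean function on the subsets of a finite set $A$. An element $a$ is *pivotal* for $C\subseteq A$ if $\phi(C\cup\{a\})\ne\phi(C\setminus\{a\})$. Let $C$ contain each element independently with probability $\theta$. Russo's formula (Russo, 1981) states that the derivative of $\mathbb E_\theta\phi(C)$ is $\sum_a\mathbb P_\theta[a\text{ is pivotal}]$. Hence

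$$\int_0^1\sum_{a\in A}\mathbb P_\theta[a\text{ is pivotal}]\,d\theta=\phi(A)-\phi(\emptyset)\le1. \tag{4}$$

We apply this to the indicator of inconsistency, which is increasing.

### A.1. Progress

**Proof of Theorem 9(1).** Suppose that $(u_l)_{l\in I}$ is inconsistent at the start of a step. Condition on the trusted part of $C$, which is consistent. As a function of the untrusted part, the indicator of inconsistency is $0$ on the empty set and $1$ on $I$. By (4), the step deletes an index with probability exactly $1/d$.

After $d$ deletions the remaining sample is empty, and so consistent. The probability of ending with an inconsistent sample is therefore at most

$$\mathbb P\big[\mathrm{Bin}(2d^2,1/d)<d\big]\le e^{-d/4},$$

by a Chernoff bound. If the final sample is consistent, then at least $\operatorname{dist}(U)$ indices were deleted. The expected number of deletions is thus at least $\operatorname{dist}(U)-de^{-d/4}\ge\operatorname{dist}(U)-2$. ■

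### A.2. Stability of One Step

Fix $s_1,\dots,s_{M+1}$ and $u_1,\dots,u_{d-1}$. For $I\subseteq[d-1]$, consider the following reference experiment. Draw $\theta$ and $\rho$ as in Repair. Independently include each of the $M+1$ examples $s_j$ with probability $\rho$, and each $u_i$ with $i\in I$ with probability $\theta$. Define:

- $K_i(I)$, the probability that $u_i$ is pivotal;
- $\pi_j(I)$, the probability that $s_j$ is pivotal;
- $K_{ij}(I)$, the probability that $u_i$ is pivotal when the inclusion probability of $s_j$ alone is changed from $\rho$ to $\theta$.

For $i\notin I$, set $K_i(I)=K_{ij}(I)=0$. Apply (4) once in $\theta$, and once in $\rho$, whose density is at most $2$. This gives

$$\sum_iK_i(I)\le1,\qquad\sum_j\pi_j(I)\le2. \tag{5}$$

The next lemma adapts the level-one inequality (Talagrand, 1996).

**Lemma 14** *Fix $I$. If $K_i\in\{0,1\}$, then $K_{ij}=K_i$ for all $j$. Omitting these indices $i$,*

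$$\sum_i\sum_{j=1}^{M+1}\frac{(K_{ij}-K_i)^2}{K_i(1-K_i)}\le8\ln(ed).$$

**Proof** In the reference experiment, let $\sigma_j$ indicate that $s_j$ is included, and put

$$\xi_j=\frac{(\theta-\rho)(\sigma_j-\rho)}{\rho(1-\rho)} .$$

Then $1+\xi_j$ equals $\theta/\rho$ if $\sigma_j=1$, and $(1-\theta)/(1-\rho)$ otherwise. So it is the likelihood ratio for changing the rate of $s_j$. For $i\in I$, let $F_i$ be the event that $u_i$ is pivotal. Then

$$K_{ij}-K_i=\mathbb E\big[\xi_j\,\mathbb I\{F_i\}\big].$$

Since $\mathbb E\,\xi_j=0$, the first claim follows.

Given $(\theta,\rho)$, the variables $\xi_j$ are independent and centered. Each lies in an interval of length

$$\frac{|\theta-\rho|}{\rho(1-\rho)}\le\frac1{\min\{\rho,1-\rho\}}\le4 .$$

Hoeffding's lemma gives $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{2\|v\|_2^2}$ for every $v\in\mathbb R^{M+1}$. Suppose that $0<K_i<1$, and let $\mu=\mathbb E[\xi\mid F_i]$. By Jensen's inequality, $K_i\,e^{\langle v,\mu\rangle}\le e^{2\|v\|_2^2}$. Taking $v=\mu/4$ gives $\|\mu\|_2^2\le8\ln(1/K_i)$. As $K_{ij}-K_i=K_i\mu_j$,

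$$\sum_j\frac{(K_{ij}-K_i)^2}{K_i(1-K_i)}\le\frac{8K_i\ln(1/K_i)}{1-K_i}\le8K_i\ln\frac e{K_i}.$$

The last step uses $K\ln(1/K)\le1-K$. The function $K\mapsto K\ln(e/K)$ is concave and increasing on $[0,1]$. There are at most $d$ indices $i$, and $\sum_iK_i\le1$ by (5). Hence $\sum_iK_i\ln(e/K_i)\le\ln(ed)$. ■

### A.3. Stability of the Whole Run

To sum Lemma 14 over a run, we need a chain rule whose expectation is taken under the reference process. The following is a variant of the chain rule for Hellinger distance (Jayram, 2009).

**Lemma 15** *Let $P$ and $Q$ be laws of a finite sequence over a finite alphabet, given by transition probabilities. Suppose that after every history, the next-step law of $Q$ is absolutely continuous with respect to that of $P$. Let $R_t$ be their likelihood ratio at step $t$, and let $\chi_t=\mathbb E_P[(R_t-1)^2\mid\text{past}]$. Then, for every event $E$,*

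$$Q(E)\le4P(E)+8\,\mathbb E_P\sum_t\chi_t .$$

**Proof** Let $\Lambda_t=R_1\cdots R_t$, which is a $P$-martingale with $\Lambda_0=1$. Let $\tau$ be the first time at which $\Lambda_t>4$, or the final time if there is none. Since $R_t$ has conditional mean $1$,

$$1-\mathbb E_P\big[\sqrt{R_t}\mid\text{past}\big]=\tfrac12\,\mathbb E_P\big[(\sqrt{R_t}-1)^2\mid\text{past}\big]\le\tfrac12\chi_t .$$

For $t\le\tau$ we have $\sqrt{\Lambda_{t-1}}\le2$. Telescoping gives $1-\mathbb E_P\sqrt{\Lambda_\tau}\le\mathbb E_P\sum_t\chi_t$. As $\mathbb E_P\Lambda_\tau=1$, it follows that

$$\mathbb E_P\big(\sqrt{\Lambda_\tau}-1\big)^2\le2\,\mathbb E_P\sum_t\chi_t .$$

If $\Lambda_\tau\le4$, then $\tau$ is the final time, so $Q(E,\ \Lambda_\tau\le4)\le4P(E)$. If $\Lambda_\tau>4$, then $\Lambda_\tau\le4(\sqrt{\Lambda_\tau}-1)^2$. Therefore

$$Q(\Lambda_\tau>4)=\mathbb E_P\big[\Lambda_\tau\,\mathbb I\{\Lambda_\tau>4\}\big]\le8\,\mathbb E_P\sum_t\chi_t .$$

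Adding the two bounds proves the lemma. ■

**Proof of Theorem 9(2).** For each $j$, define a law $P_j$ on sequences of $2d^2$ pairs $(i,b)\in[d]\times\{0,1\}$. Start with $I=[d-1]$. At each step, draw $i$ uniformly from $[d]$.

- If $i<d$, set $b=1$ with probability $K_i(I)$, and in that case remove $i$ from $I$.
- If $i=d$, set $b=1$ with probability $\pi_j(I)$, and leave $I$ unchanged.

Define $Q_j$ in the same way, with $K_{ij}(I)$ in place of $K_i(I)$. Let $E$ be the event that the pair $(d,1)$ occurs.

Up to and including the first occurrence of $(d,1)$, the process $Q_j$ describes exactly the run of Repair$(S_{-j},(u_1,\dots,u_{d-1},s_j))$. So the sum to be bounded is $\sum_jQ_j(E)$.

Under $P_j$, the sequence of states $I$ has a law that does not depend on $j$. We may therefore sum over $j$ inside an expectation over these states. By (5),

$$\sum_jP_j(E)\le2d^2\cdot\frac2d=4d .$$

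Lemma 14 gives the absolute continuity required by Lemma 15. In state $I$, the quantity $\chi_t$ for the pair $(P_j,Q_j)$ is

$$\frac1d\sum_i\frac{(K_{ij}(I)-K_i(I))^2}{K_i(I)(1-K_i(I))}.$$

By Lemma 14, its sum over $j$ is at most $8\ln(ed)/d$ in every state. Lemma 15 now yields

$$\sum_jQ_j(E)\le4\cdot4d+8\cdot2d^2\cdot\frac{8\ln(ed)}d\le144\,d\ln(ed).\qquad■$$

## Appendix B. Learning and Refutation

**Proof of Theorem 8.**

*Learning implies refutation.* Let $J\in\mathcal J(\boldsymbol w,\boldsymbol z)$. By the minimax theorem, there are $q\in\Delta_J$, $\boldsymbol\alpha\in\Delta_{[r]}$ and a constant $\gamma>0$ with $B_{\boldsymbol\alpha}(q)=\boldsymbol\alpha\cdot\boldsymbol z+4\gamma$. Let $n$ be the learner's sample size for accuracy $\gamma$ and failure probability $1/10$. Put $n'=\lceil n/\gamma+2/\gamma^2\rceil$ and $d=20|J|n'$.

The test keeps each example $(x,y)$ independently with probability $q(y)$. If fewer than $n'$ are kept, it accepts. Otherwise it takes the first $n'$ kept examples, trains the learner on $n$ uniform draws from them, and samples one prediction for each of the $n'$. Computations that exceed the learner's time bound are replaced by a default prediction. The test accepts if the average cost under $\boldsymbol\alpha\cdot\boldsymbol w$ is at most $\boldsymbol\alpha\cdot\boldsymbol z+2\gamma$.

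A consistent sample is rejected with probability at most $1/10+e^{-2\gamma^2n'}<1/3$, by the learner's guarantee and Hoeffding's inequality.

Now let the labels be uniform on $J$. Each example is kept with probability $1/|J|$, so by Chebyshev's inequality fewer than $n'$ are kept with probability at most $1/10$. Given the kept set, its labels are independent with law $q$. Condition also on the training draws, their labels, and the training coins. The costs on the examples not drawn are independent, and their total has mean at least

$$n'B_{\boldsymbol\alpha}(q)-n\ge n'(\boldsymbol\alpha\cdot\boldsymbol z+3\gamma).$$

By Hoeffding's inequality, the test accepts with probability at most $1/10+e^{-2\gamma^2n'}<1/3$.

*Refutation implies learning.* Let $\eta=\epsilon/7$, and write $\mathcal J=\mathcal J(\boldsymbol w,\boldsymbol z)$. Taking majorities over disjoint blocks, we may assume that the tests for all $J\in\mathcal J$ use the same number $d$ of examples and err with probability at most $\eta2^{-k}$.

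We construct a critic. Given $q:\mathcal X\to\Delta_{\mathcal Y}$, let $J_x=\{y:q(y\mid x)\ge\eta/k\}$. This set has mass at least $1-\eta$ under $q(x)$. Hence

$$J_x\notin\mathcal J\quad\Longrightarrow\quad B_{\boldsymbol\alpha}(q(x))\le\boldsymbol\alpha\cdot\boldsymbol z+\eta\ \text{ for all }\boldsymbol\alpha. \tag{6}$$

Define a randomized statistic $F$ of $\lambda=\lceil k2^kd/\eta^3\rceil$ examples as follows. If $J_x\in\mathcal J$ and $y\in J_x$, then place $(x,y)$ in bin $J_x$ with probability $\eta/(k\,q(y\mid x))$. Discard all other examples. Set $F=1$ if some bin $J$ has at least $d$ examples and the test for $J$ rejects its first $d$. Otherwise set $F=0$.

On real examples every bin is consistent, so $\mathbb E F\le\eta$. On synthetic examples, given the instances and which of them were placed in bins, the labels in bin $J$ are independent and uniform on $J$. There are two cases.

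If $\mathbb P_x[J_x\in\mathcal J]\ge\eta$, then each synthetic example is placed with probability at least $\eta^2/k$. By Markov's inequality for the waiting time, at least $2^kd$ are placed with probability at least $1-\eta$. Some bin then has $d$ examples, so $\mathbb EF\ge1-2\eta$ on synthetic data.

If instead $\mathbb P_x[J_x\in\mathcal J]<\eta$, then (6) gives $\mathbb E_xB_{\boldsymbol\alpha}(q(x))-\boldsymbol\alpha\cdot\boldsymbol z\le2\eta$.

In both cases,

$$\mathbb E_{\mathcal D_q^\lambda}F-\mathbb E_{\mathcal D^\lambda}F\ge\mathbb E_xB_{\boldsymbol\alpha}(q(x))-\boldsymbol\alpha\cdot\boldsymbol z-3\eta .$$

Apply (3) with $\lambda$ examples, store the coins of $F$, and return $g(u)=\lambda F(S,u,U)$. This is a polynomial-time critic with range $\lambda$ and slack $3\eta$. Since $k$ is fixed, Theorem 12 gives a polynomial-time learner with loss at most $\boldsymbol z+7\eta\mathbf 1$. ■

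## Appendix C. Necessity of an Overhead

**Proof of Proposition 5.** Let $R=\lfloor n/(4608\epsilon)\rfloor$, and assume that $R\ge1$. Use the labels $0$ and $1$. For a subset $W$ of a finite domain $\mathcal X$ and a map $c:W\to\{0,1\}$, let $\mathcal H_{W,c}$ consist of the functions that vanish outside $W$ and differ from $c$ on at most $R$ points of $W$.

*The threshold $1/2-3\epsilon$ is $n$-attainable.* A learner that knows $(W,c)$ predicts $0$ outside $W$ and repeats the label of every point it has seen. Elsewhere it predicts $c(x)$ with probability $1/2+6\epsilon$. Call a point of $W$ *flipped* if the target differs from $c$ there. Let $\mu$ be the mass of the flipped points, and let $\nu$ be the mass of those that appear in the sample. The loss is at most

$$(1-\mu)\big(\tfrac12-6\epsilon\big)+(\mu-\nu)\big(\tfrac12+6\epsilon\big)\le\tfrac12-6\epsilon+12\epsilon\mu-\tfrac\nu2 .$$

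This is at most $1/2-3\epsilon$ if $\mu\le1/4$ or $\nu\ge18\epsilon$.

Suppose that $\mu>1/4$. The flipped points of mass at least $1/(8R)$ then have total mass at least $1/8$. As long as the seen flipped mass is below $1/16$, each draw finds a new such point with probability at least $1/16$. A $\mathrm{Bin}(n,1/16)$ variable is at least $\lfloor n/16\rfloor\ge n/32$ with probability at least $1/2$. So with that probability,

$$\nu\ge\min\Big\{\frac1{16},\frac n{256R}\Big\}\ge18\epsilon .$$

*An oracle learner needs $R$ examples.* Suppose that the algorithm draws $m<R$ examples, and that its queries contain at most $Q$ points in total, counting training and one prediction. Choose $W$ uniformly among the subsets of a given size, and choose $c$ uniformly. Let $\mathcal D$ be uniform on $W$ with labels $c$.

Call the training points and the test point *known*. There are at most $R$ of them, so $\mathcal H_{W,c}$ realizes all their labelings. Consider substitute oracles for the class of functions that are arbitrary on the known points and zero elsewhere. They agree with the true oracles unless a query contains an unknown point of $W$. In a run with the substitutes, the queries are independent of the rest of $W$ given the known points. Such a query therefore occurs with probability at most $Q|W|/(|\mathcal X|-R)$.

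With the substitutes, the prediction at an unseen test point is independent of its label. Hence the expected loss of the true run is at least

$$\frac12\Big(1-\frac m{|W|}\Big)-\frac{Q|W|}{|\mathcal X|-R}.$$

This exceeds $1/2-\epsilon$ if we take $|W|$, and then $|\mathcal X|$, large enough. However, the guarantee of Theorem 3 with $z=1/2-3\epsilon$ and $\delta=\epsilon$ implies expected loss at most $1/2-\epsilon$ for every $(W,c)$. This is a contradiction. ■
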